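# The Cost of a Second Unknown Distribution: A Square-Root Law for Two-Sample Functionals

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from $P$ and $Q$, let $n=n_1+n_2$, and let $k(P,Q)$ be a real functional. One tests $\{k\le a\}$ against $\{k>a\}$, or $\{k=a\}$ against $\{k\ne a\}$. Ostrovski [9] shows that these problems split locally into two one-sample problems. The canonical gradient at a foot point $(P_0,Q_0)$ is the sum of the gradients of the sections $k(\cdot,Q_0)$ and $k(P_0,\cdot)$, and the optimal test adds the two corresponding statistics. Each summand depends on the whole foot point, which Chapter 5 of [9] eliminates one example at a time. This suggests a general question.

*If the problem can be solved whenever either distribution is known, can it be solved when neither is?*

We answer it for the full nonparametric model. Let $R(n_1,n_2)$ be the minimax root mean squared error, with $\infty$ marking a known distribution. The local theory suggests that $R(n_1,n_2)$ is of order $R(n_1,\infty)+R(\infty,n_2)$. This is false, but a substitute holds for every functional.

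Chapter 1 fixes the framework. Chapter 2 proves, with no assumption on $k$, that
$$R(n_1,n_2)\le R(n_1,\infty)+7\,R\big(\infty,\lfloor\sqrt{n_2}/2\rfloor\big).$$
Chapter 3 shows that the square root cannot be improved. If both one-sample risks are at most $m^{-1/2}$ at every sample size $m$, the worst possible two-sample risk has exact order
$$n_1^{-1/2}+n_2^{-1/2}+n^{-1/4}.$$
On sample spaces with $D$ points and with equal sample sizes, the exact order is $n^{-1/2}\min(n,D)^{1/4}$.

Chapter 4 returns to testing. Suppose both sections have asymptotically linear estimators with a uniform remainder $r(m)=o(m^{-1/2})$. Then both one-sample problems have tests that are optimal at all foot points at once. The table shows whether the two-sample problem has such a test.

| One-sample remainder | Countable sample spaces | Lebesgue densities |
|---|---|---|
| $m\,r(m)\to\infty$ | not always | not always |
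| $r(m)=1/m$ | always | not always, although the rate $n^{-1/2}$ survives |

A remainder $o(1/m)$ forces $k$ to be affine in each argument.

The earlier comparisons known to us concern particular problems. Testing equality on $D$ points takes order $D^{1/2}$ observations when one distribution is known [10], and order $D^{2/3}$ otherwise [4, 13]; see [2] for unequal sample sizes. For estimating the $L_1$ distance the two worst-case orders agree [6]. Efficient estimators of two-sample integral functionals under smoothness conditions are given in [1]. Ritov and Bickel [11] showed that information bounds can be unattainable; in our examples both one-sample bounds are attained uniformly. Quadratic gaps of other kinds, between tolerant and ordinary testing and between testing and verification, appear in [3] and [5].

## 1. Foundations

This chapter defines the risks and the regularity condition, and recalls the optimal tests of [9].

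### 1.1 Risks and regular sections

Let $\mu,\nu$ be $\sigma$-finite measures on $\Omega_1,\Omega_2$. Throughout, $P$ and $Q$ range over all probability measures with $P\ll\mu$ and $Q\ll\nu$. These families are full in the sense of [9, Definition 2.4]. Countable spaces carry counting measure.

We write $\|P-P'\|$ for total variation distance and $H$ for Hellinger distance, so that $\|P^m-P'^m\|\le\sqrt{2m}\,H(P,P')$. The space $L_2^{(0)}(P)$ consists of the centred functions in $L_2(P)$. Norms $\|\cdot\|_2$ and $\|\cdot\|_4$ refer to the true distribution. The letters $c,C$ denote positive constants.

**Definition 1.1 (risks).**
$$R(n_1,n_2)=\inf_S\sup_{P,Q}\|S(X,Y)-k(P,Q)\|_2,$$
$$R(m,\infty)=\sup_Q\inf_S\sup_P\|S(X_1,\dots,X_m)-k(P,Q)\|_2 .$$
The risk $R(\infty,m)$ is defined symmetrically.

Averaging over the sample from the known distribution shows that $R(n_1,n_2)$ is at least $R(n_1,\infty)$ and at least $R(\infty,n_2)$.

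**Lemma 1.2 (two points).** *For all $m,P,P',Q$,*
$$(1-\|P^m-P'^m\|)\,|k(P,Q)-k(P',Q)|\le2R(m,\infty).$$
*If $R(m,\infty)$ and $R(\infty,m')$ are finite for some $m,m'$, then $k$ is bounded.*

*Proof.* Integrate $|k(P,Q)-k(P',Q)|\le|S-k(P,Q)|+|S-k(P',Q)|$ against $P^m\wedge P'^m$. For boundedness, compare $P$ and $P'$ with their midpoint, for which the first factor is at least $2^{-m}$. Do the same in $Q$. ∎

A *remainder rate* is a function $r\ge0$ on $[1,\infty)$ such that $\sqrt x\,r(x)\downarrow0$ and $x\,r(x)$ is nondecreasing. Examples are $x^{-\beta}$ with $\frac12<\beta\le1$.

**Definition 1.3 (regular sections).** The functional is *$r$-regular in $P$*, with constant $K$, if there are functions $g^1_{P,Q}\in L_2^{(0)}(P)$ of norm at most $K$, and estimators $S_{m,Q}$, such that for all $m,P,Q$
$$\Big\|S_{m,Q}(X_1,\dots,X_m)-k(P,Q)-\frac1m\sum_{i=1}^m g^1_{P,Q}(X_i)\Big\|_2\le Kr(m).$$
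Regularity in $Q$, with functions $g^2_{P,Q}$, is defined symmetrically. If both hold, $k$ is *separately $r$-regular*.

**Theorem 1.4 (joint differentiability).** *A separately $r$-regular functional is differentiable along all $L_2$-differentiable curves, with canonical gradient $g^1_{P,Q}(x)+g^2_{P,Q}(y)$. Moreover $g^1_{P,Q'}\to g^1_{P,Q}$ in $L_2(P)$ as $H(Q',Q)\to0$.*

*Proof.* Let $h\in L_2^{(0)}(P)$ satisfy $h\ge-1$ and $\|h\|_2\le m^{-1/2}$, and put $P'=(1+h)P$. The density of $P'^m$ with respect to $P^m$ has norm at most $\sqrt e$. Compute $E_{P'}S_{m,Q}$ from the expansion at $P$ and from the expansion at $P'$. Cauchy–Schwarz gives
$$\Big|k(P',Q)-k(P,Q)-\int g^1_{P,Q}\,h\,dP\Big|\le3Kr(m).\tag{1}$$

Both one-sample risks are $O(m^{-1/2})$. Lemma 1.2 with $m=\lfloor1/(8H^2)\rfloor$, together with boundedness, shows that $k$ is uniformly $H$-Lipschitz in each argument.

Put $f=g^1_{P,Q'}-g^1_{P,Q}$. For each nonzero part $f^\pm$, apply (1) at $Q$ and at $Q'$ with
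$$h=m^{-1/2}\Big(f^\pm-\int f^\pm dP\Big)\Big/\|f^\pm\|_2 .$$
This yields $\|f^\pm\|_2\le C\sqrt m\,\big(r(m)+H(Q',Q)\big)$ for every $m$, and continuity follows.

For curves $P_t=(1+th_1)P$ and $Q_t=(1+th_2)Q$ with bounded tangents, (1) and its symmetric version give
$$k(P_t,Q_t)-k(P,Q)=t\int g^1_{P,Q_t}h_1\,dP+t\int g^2_{P,Q}h_2\,dQ+o(t).$$
By continuity, this is the asserted derivative. A general curve $P_t$ with tangent $h_1$ satisfies
$$\limsup_{t\to0}H\big(P_t,(1+th')P\big)/|t|\le\|h_1-h'\|_2$$
for bounded centred $h'$, and likewise for $Q_t$. The Lipschitz property therefore extends the formula to all curves. The gradient is canonical because the families are full. ∎

**Remark 1.5.** If the remainder is $o(1/m)$, then (1) makes the symmetric second derivative of $k(\cdot,Q)$ vanish along every segment. By Schwarz's theorem the section is affine. Thus $1/m$ is the best remainder a nonlinear section can have.

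### 1.2 Adaptive tests

In statements about tests, $n_2/n\to d\in(0,1)$. At a foot point with canonical gradient $\tilde k_1(x)+\tilde k_2(y)$, put
$$T_n=\frac{\sqrt n}{n_1}\sum_i\tilde k_1(X_i)+\frac{\sqrt n}{n_2}\sum_j\tilde k_2(Y_j),\qquad \sigma^2=\frac{\|\tilde k_1\|_2^2}{1-d}+\frac{\|\tilde k_2\|_2^2}{d}.$$
Call the point a *null point* if $k=a$ and $\sigma>0$.

The gradient tests reject when $T_n>u_{1-\alpha}\sigma$, respectively $|T_n|>u_{1-\alpha/2}\sigma$, where $u_q=\Phi^{-1}(q)$. They are asymptotically optimal among asymptotically similar, respectively unbiased, sequences [9, Sections 3.4, 3.5, 4.4]. Along an $L_2$-differentiable curve at parameters $t/\sqrt n$, with $\sqrt n(k-a)\to\vartheta$, the one-sided test has limiting power $\Phi(\vartheta/\sigma-u_{1-\alpha})$.

**Definition 1.6.** A test sequence has *pointwise level $\alpha$* if $\limsup E\varphi_n\le\alpha$ at every null point. It is *adaptive* if, at every null point and along all such curves, its rejection probability has the same limit as that of the gradient test.

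**Lemma 1.7 (studentization).** *Suppose estimators $\hat k$ satisfy $\|\sqrt n(\hat k-k)-T_n\|_2\to0$ at every point whenever $n\to\infty$ and $n_2/n\to d$. Then adaptive one-sided and two-sided tests exist.*

*Proof.* Form $b=\lfloor\sqrt n\rfloor$ disjoint batches with sample sizes $\lfloor n_i/b\rfloor$ and total size $n'$. Let $\hat\sigma^2$ be $n'$ times the empirical variance of the $b$ batch estimates.

The normalized batch errors are i.i.d., and they converge to $N(0,\sigma^2)$ in law together with their second moments. Their squares are therefore uniformly integrable, so $\hat\sigma\to\sigma$ in probability.

Replace $(T_n,\sigma)$ in the gradient tests by $(\sqrt n(\hat k-a),\hat\sigma)$. At a null point the decision changes with probability tending to zero. By contiguity the same holds along the curves. ∎

The proof also applies to one sample. Hence a separately regular functional has adaptive tests whenever either distribution is known.

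## 2. The square-root law

We show that if a functional can be estimated by any method from about $\sqrt n$ observations, then the plug-in estimator from $n$ observations is as accurate, up to a constant. The empirical distribution can then stand in for the unknown second distribution.

### 2.1 Sampling with and without replacement

The next lemma is a $\chi^2$ form of a bound of Stam [12]. Its Poisson step uses the method of Zacharovas and Hwang [15].

**Lemma 2.1.** *Let $x_1,\dots,x_n$ have empirical distribution $\hat P$ and $\hat D$ distinct values. Let $W_m$ be the law of $m$ values drawn without replacement. For $1\le m\le n/2$,*
$$Z_m:=\int\Big(\frac{dW_m}{d\hat P^m}\Big)^2d\hat P^m\le4\exp(4\hat Dm^2/n^2).$$

*Proof.* Let $I_N(\theta)$ be the corresponding integral for $\mathrm{Bin}(N,\theta)$ with respect to $\mathrm{Poi}(N\theta)$. The coefficients of $y^j$ in $e^{-N\theta y}(1+y)^x$ are the Charlier polynomials in $x$. They form an orthogonal basis for the Poisson law, with squared norms $(N\theta)^j/j!$.

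The binomial expectation of this generating function is $F(\theta y)$, where
$$F(y)=\big((1+y)e^{-y}\big)^N=\sum_j a_jy^j .$$
By Parseval's identity,
$$I_N(\theta)=\sum_j j!\,a_j^2\,(\theta/N)^j=E\big|F(\sqrt{\theta/N}\,G)\big|^2,$$
with $G$ standard complex normal. Since $|F(y)|^2\le e^{N|y|^2}$, we get $I_N(\frac12)\le2$. As $a_0=1$ and $a_1=0$, it follows that $I_N(\theta)\le1+4\theta^2$ for $\theta\le\frac12$.

Take $\theta=m/n$, and let $N_x$ be the multiplicities of the distinct values. Independent $\mathrm{Bin}(N_x,\theta)$ counts, conditioned on their sum, describe sampling without replacement. Independent $\mathrm{Poi}(N_x\theta)$ counts, so conditioned, describe sampling with replacement.

Let $b_j$ and $q_j$ be the probabilities of $\mathrm{Bin}(n,\theta)$ and $\mathrm{Poi}(m)$. By Jensen's inequality $Z_j$ is nondecreasing in $j$, so
$$(1+4\theta^2)^{\hat D}\ge\prod_xI_{N_x}(\theta)=\sum_{j=0}^nZ_j\frac{b_j^2}{q_j}\ge Z_m\Big(\sum_{j\ge m}b_j\Big)^2\ge\frac{Z_m}4 .$$
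The last two steps use Cauchy–Schwarz and the fact that a binomial mean which is an integer is a median [7]. ∎

**Lemma 2.2 (plug-in estimator).** *Let $\kappa$ be a functional of all distributions on a countable set. Suppose that an estimator $S$ and functions $g_P\in L_2^{(0)}(P)$ satisfy*
$$\Big\|S(X_1,\dots,X_m)-\kappa(P)-\frac1m\sum_{i=1}^m g_P(X_i)\Big\|_2\le\varepsilon\quad\text{for all }P.$$
*For $n\ge2m$, let $\hat D$ be the number of distinct values among $X_1,\dots,X_n$. Then*
$$\Big\|\kappa(\hat P_n)-\kappa(P)-\frac1n\sum_{i=1}^n g_P(X_i)\Big\|_2\le\varepsilon\Big(1+2\big\|e^{2\hat Dm^2/n^2}\big\|_2\Big).$$

*Proof.* Let $U=\int S\,dW_m$ be the U-statistic with kernel $S$. Averaging the hypothesis at $P$ over subsamples gives
$$\Big\|U-\kappa(P)-\frac1n\sum_i g_P(X_i)\Big\|_2\le\varepsilon.$$
Now use the hypothesis at the distribution $\hat P_n$. Its linear term has mean zero under $W_m$, because each draw has law $\hat P_n$. Cauchy–Schwarz therefore gives $|U-\kappa(\hat P_n)|\le\sqrt{Z_m}\,\varepsilon$ for every sample. Apply Lemma 2.1. ∎

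### 2.2 The two-sample bound

Let $D\le\infty$ be the number of points of $\Omega_2$, and put
$$n_2^*=\Big\lfloor\frac{n_2}{2\sqrt{\min(n_2,D)}}\Big\rfloor\ \ge\ \lfloor\sqrt{n_2}/2\rfloor .$$

**Theorem 2.3 (square-root law).** *Let $n_2\ge4$.*

*(a) Every functional satisfies $R(n_1,n_2)\le R(n_1,\infty)+7R(\infty,n_2^*)$.*

*(b) If $k$ is $r$-regular in $Q$ with constant $K$, then*
$$R(n_1,n_2)\le R(n_1,\infty)+Kn_2^{-1/2}+5Kr(n_2^*).$$

*The same holds with the samples interchanged.*

*Proof.* We may assume that the right side is finite, so $k$ is bounded.

First let $\Omega_2$ be countable. For each $Q$, choose an estimator $S_Q(X)$ whose risk is at most $R(n_1,\infty)+\eta$, and use $S_{\hat Q}(X)$. Conditioning on $Y$ gives
$$\|S_{\hat Q}(X)-k(P,\hat Q)\|_2\le R(n_1,\infty)+\eta .$$
Bound $k(P,\hat Q)-k(P,Q)$ by Lemma 2.2 with $m=n_2^*$, taking $g=0$ in (a) and $g=g^2$ in (b). Since $\hat Dm^2/n_2^2\le\frac14$, the factor multiplying $\varepsilon$ is at most $1+2\sqrt e<5$. Letting $\eta\to0$ proves (b), and (a) with 5 in place of 7.

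In general, take $\nu$ to be a probability measure. For a finite partition $\mathcal C$ into cells of positive measure, put $Q^{\mathcal C}=\sum_{B\in\mathcal C}Q(B)\,\nu(\cdot\mid B)$. In the submodel of these measures the cell labels are sufficient, and conditioning on them preserves the hypotheses. The countable case gives an estimator $S_{\mathcal C}$ of $k(P,Q^{\mathcal C})$ that uses only $X$ and the labels. Its law is the same under $Q$ and under $Q^{\mathcal C}$.

Along the net of partitions, $\|Q^{\mathcal C}-Q\|\to0$. Lemma 1.2 then gives
$$\limsup_{\mathcal C}|k(P,Q^{\mathcal C})-k(P,Q)|\le2\inf_mR(\infty,m).$$
This is at most $2R(\infty,n_2^*)$ in (a), and zero in (b).

Clip each $S_{\mathcal C}$ to $[\inf k,\sup k]$, and take a weak\* cluster point in $L_\infty(\mu^{n_1}\otimes\nu^{n_2})$. The risk at each $(P,Q)$ is weak\* lower semicontinuous, so this single estimator inherits the bound everywhere. ∎

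## 3. Sharpness of the square-root law

In the examples, both distributions encode the same word, and $k$ is a number attached to that word. Knowing one distribution reveals the word, and one only has to check that the other distribution matches it. As in [5], checking is quadratically cheaper than learning. We also need this for all pairs of distributions, including those far from any encoding.

### 3.1 Bump functionals

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,\frac1{20}]$ and 0 on $[\frac19,\infty)$. Let $B$ be a finite set of sample points, let $p$ be the vector of $P$-masses on $B$, and let $|\cdot|$ be the Euclidean norm. For a nonzero sub-probability vector $v$ on $B$, define
$$M=1/|v|,\qquad\tau(P)=M^2|p-v|^2,\qquad\beta_v(P)=\chi(\tau(P)).$$
We call $M\geq1$ the *scale* of the bump $\beta_v$. The estimator below is based on the collision statistic of distribution testing.

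**Lemma 3.1.** *There are estimators $S_m$, with $S_m=0$ for $m\le M$, and functions $g_P\in L_2^{(0)}(P)$ such that for all $P$ and $m$*
$$\|g_P\|_2\le C\sqrt M,\qquad\|S_m-\beta_v(P)\|_4\le C\min\big(1,\sqrt{M/m}\big),$$
$$\Big\|S_m-\beta_v(P)-\frac1m\sum_i g_P(X_i)\Big\|_2\le C\min\big(\sqrt{M/m},\,M/m\big).$$
*The constant depends only on $\chi$.*

*Proof.* Put $\Delta=p-v$, extended by zero outside $B$. Put $b=(1+\sqrt\tau)/M$, so that $\max_xp_x\le|p|\le b$. Define
$$g_P(x)=2M^2\chi'(\tau)\big(\Delta(x)-\langle\Delta,p\rangle\big).$$
Then $\|g_P\|_2^2\le4M^4\chi'(\tau)^2\,b|\Delta|^2\le CM$. This also settles the case $m\le M$.

For $m>M$, take two disjoint subsamples of size $\ell=\lfloor m/2\rfloor$, with empirical vectors $p+\xi$ and $p+\xi'$. Let $S_m=\chi(\hat\tau)$, where
$$\hat\tau=M^2\langle\Delta+\xi,\Delta+\xi'\rangle=\tau+L+V,\qquad L=M^2\langle\Delta,\xi+\xi'\rangle,\qquad V=M^2\langle\xi,\xi'\rangle .$$
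The covariance matrix of $\xi$ is at most $\operatorname{diag}(p)/\ell$. Hence
$$\|V\|_2\le M^2|p|/\ell\le C(1+\sqrt\tau)M/m .$$
The fourth-moment formula for an i.i.d. mean gives $E\langle\Delta,\xi\rangle^4\le(3b^2\ell^{-2}+16b\ell^{-3})|\Delta|^4$. Since $b\ell\ge\frac13$,
$$\|L\|_4^2\le C\tau(1+\sqrt\tau)M/m .$$

The error $\mathcal E=\chi(\hat\tau)-\chi(\tau)-\chi'(\tau)L$ satisfies
$$|\mathcal E|\le C\Big(\frac{L^2}{(1+\tau)^2}+\frac{|V|}{1+\tau}\Big).$$
For $\tau\le1$ this is Taylor's formula. For $\tau>1$ we have $\mathcal E=\chi(\hat\tau)$, which vanishes unless $|L|$ or $|V|$ exceeds $\tau/3$. Thus $\|\mathcal E\|_2\le CM/m$.

The term $\chi'(\tau)L$ is the mean of $g_P$ over $2\ell$ observations. It differs from the mean over all $m$ by at most $C\sqrt M/m$ in $L_2$, which proves the last bound. The $L_4$ bound follows from $|S_m-\beta_v|\le|\chi'(\tau)L|+|\mathcal E|^{1/2}$, valid because the left side is at most 1. ∎

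### 3.2 Words with a hidden label

The next lemma is the usual construction of secret sharing from linear codes, cf. [8].

**Lemma 3.2.** *For every integer $t\ge1$ there are a set $\mathcal W\subset\{0,1\}^{128t}$ and labels $z(w)$ with the following properties. Distinct words differ in at least $32t$ places. For uniform $w\in\mathcal W$, the label is uniform on $2^{-t}\{0,\dots,2^t-1\}$ and independent of any $t$ prescribed bits of $w$.*

*Proof.* Choose $a_1,\dots,a_{128t}$ independently and uniformly in $\mathbb F_2^{16t}$. To $y\in\mathbb F_2^{16t}$ assign the word $(\langle a_x,y\rangle)_x$ and the label $\sum_{i\le t}2^{-i}y_i$.

By Hoeffding's inequality, some $y\ne0$ gives a word of weight below $32t$ with probability at most $(2/e)^{16t}$. Some nonempty sum of at most $t$ of the $a_x$ lies in the span of the first $t$ unit vectors with probability at most $(128e)^t2^{-15t}$. These bounds add to less than 1.

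When neither event occurs, $y_1,\dots,y_t$ and any $t$ bits of the word are linearly independent forms in $y$. They are therefore jointly uniform. ∎

**Definition 3.3 (block).** Let $t_1,t_2$ divide $t$, and let $0<\pi\le1$. For $i=1,2$, cut each word into $J_i=128t_i$ pieces of $t/t_i$ bits, and put $B_i=\{1,\dots,J_i\}\times\{0,1\}^{t/t_i}$. Let $v^i_w$ give mass $\pi/J_i$ to each pair $(x,\ x\text{th piece of }w)$. Its scale is $M_i=\sqrt{J_i}/\pi$. The *block functional* is
$$k_*(P,Q)=\sum_{w\in\mathcal W}z(w)\,\beta_{v_w^1}(P)\,\beta_{v_w^2}(Q).$$

It has three properties.

1. Each section is a single bump times a number in $[0,1]$. Indeed, distinct words differ in at least $J_i/4$ pieces, so $|v^i_w-v^i_{w'}|\ge1/(\sqrt2M_i)$. The bumps have radius $1/(3M_i)$, so their supports are disjoint.
2. If $P$ and $Q$ restrict to $v_w^1$ and $v_w^2$, then $k_*(P,Q)=z(w)$.
3. If $\pi=1$, then $k_*(P,Q)\ne0$ requires $P(B_1)>\frac23$ and $Q(B_2)>\frac23$, by Cauchy–Schwarz.

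### 3.3 Lower bounds

Let $\rho,\rho_1,\rho_2$ be positive nonincreasing functions on $[1,\infty)$ whose products with $\sqrt x$ are nondecreasing. Examples are $x^{-\beta}$ with $0<\beta\le\frac12$. For such $\rho$, and for every remainder rate $r$,
$$\rho(M)\min\big(1,\sqrt{M/m}\big)\le\rho(m),\qquad r(M)\min\big(\sqrt{M/m},M/m\big)\le r(m).\tag{2}$$

**Theorem 3.4 (sharpness).** *There is an absolute constant $c>0$ with the following properties.*

*(a) On countably infinite spaces there is an everywhere differentiable $k$ such that, for all $m,n_1,n_2$,*
$$R(m,\infty)\le\rho_1(m),\qquad R(\infty,m)\le\rho_2(m),\qquad R(n_1,n_2)\ge c\min\{\rho_1(\sqrt{n_1}),\rho_2(\sqrt{n_2})\}.$$

*(b) On the same spaces there is a separately $r$-regular $k$ with $R(n_1,n_2)\ge c\,r(\sqrt n)$ for all $n_1,n_2$.*

*(c) Let both spaces have $D\ge257$ points. For each $N$ there is a smooth $k$ whose one-sample risks are at most $\rho(m)$ for all $m$, and for which $R(N,N)\ge c\,\rho\big(N/\sqrt{\min(N,D)}\big)$.*

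*Proof.* (a) For every pair $t_1,t_2$ of powers of two, take a block with $t=\max(t_1,t_2)$ and $\pi=1$. Place the blocks on disjoint sets. Let $k$ be the sum of their functionals with weights $\lambda=\min\{\rho_1(M_1),\rho_2(M_2)\}$.

By property 3, $k$ is locally a smooth function of finitely many point masses, so it is differentiable. By properties 1 and 3, each section is a multiple of one bump, with coefficient at most the weight of its block. Lemma 3.1 and (2) bound the one-sample risks by $C\rho_i(m)$.

Given $n_1,n_2$, choose the block with $2n_i\le t_i<4n_i$. Take $(P,Q)=(v_w^1,v_w^2)$ with $w$ uniform. The observed positions are independent of $w$, and they reveal at most $n_1t/t_1+n_2t/t_2\le t$ bits. The data are therefore independent of $z(w)$, whose standard deviation is at least $\frac14$. Hence $R(n_1,n_2)\ge\lambda/4$. Since $M_i\le\sqrt{512n_i}$, the functional $k/C$ proves (a).

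(b) Use the weights $\min\{r(M_1),r(M_2)\}$ instead. Regularity follows from Lemma 3.1, from (2), and from $\sqrt M\,r(M)\le r(1)$. The lower bound is proved as in (a).

(c) Use one block with
$$t_1=t_2=t=\min\big(N,\lfloor(D-1)/256\rfloor\big),\qquad\pi=t/(4N),$$
and weight $\lambda=\rho(M)/C$. Its scale satisfies $M\le CN/\sqrt{\min(N,D)}$. In the prior, put the remaining mass $1-\pi$ on one further point. By Markov's inequality, with probability at least $\frac12$ no more than $t$ observations fall in the block. Given this event, the data are independent of the label. Hence $R(N,N)\ge\lambda/(4\sqrt2)$. ∎

Taking $\rho_i(x)=\rho(x)=x^{-1/2}$ and combining with Theorem 2.3 gives the exact orders stated in the introduction. The terms $n_i^{-1/2}$ are already needed for $P(A)-Q(A)$.

## 4. Asymptotically optimal testing with an unknown foot point

For a separately regular functional, both one-sample problems have adaptive tests. We now determine which remainder rates guarantee an adaptive two-sample test.

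### 4.1 Remainder $1/m$ on countable spaces

**Theorem 4.1.** *Let both sample spaces be countable, and let $k$ be separately regular with $r(m)=1/m$. Then at every point*
$$\big\|\sqrt n\,\big(k(\hat P,\hat Q)-k(P,Q)\big)-T_n\big\|_2\to0 .$$
*In particular, adaptive one-sided and two-sided tests exist for every $a$.*

*Proof.* Fix $P$. Then $E\hat D/n_1\le\sum_x\min(P\{x\},1/n_1)\to0$. Apply Lemma 2.2 with $m=\lfloor A\sqrt{n_1}\rfloor$ for a fixed $A$. The exponential factor is at most $e^{2A^2}$ and tends to 1 in probability. Therefore
$$\limsup_{n_1\to\infty}\ \sup_{Q'}\sqrt{n_1}\,\Big\|k(\hat P,Q')-k(P,Q')-\frac1{n_1}\sum_ig^1_{P,Q'}(X_i)\Big\|_2\le\frac{3K}A .$$
Since $A$ is arbitrary, the limit is zero.

Use this conditionally on $Y$ with $Q'=\hat Q$. Use the symmetric statement for $k(P,\hat Q)-k(P,Q)$. Together they give
$$k(\hat P,\hat Q)-k(P,Q)=\frac1{n_1}\sum_ig^1_{P,\hat Q}(X_i)+\frac1{n_2}\sum_jg^2_{P,Q}(Y_j)+o_{L_2}(n^{-1/2}).$$
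Replacing $g^1_{P,\hat Q}$ by $g^1_{P,Q}$ produces a mean squared error of $n_1^{-1}E\|g^1_{P,\hat Q}-g^1_{P,Q}\|^2_{L_2(P)}$. On a countable space $H(\hat Q,Q)\to0$ almost surely. By Theorem 1.4 and bounded convergence, this error is $o(1/n)$. Lemma 1.7 supplies the tests. ∎

### 4.2 Slower remainders

To defeat a test at a fixed foot point, we place infinitely many scales in one distribution, following the strategy of [11]. At each scale, a hidden label masks a small change in $k$.

**Lemma 4.2 (hidden shift).** *Let $w=(w_j)$ have independent, finitely valued coordinates, with labels $z_j=z_j(w_j)$ uniform on $\{0,1/G_j,\dots,1-1/G_j\}$. Let $P_{w,s}$ and $Q_w$, for $0\le s<\frac18$, be measurable in $w$, with $\|P_{w,s}-P_{w,s'}\|\le|s-s'|$.*

*Suppose that at total sample size $N_j$ the law of the data, given $z_j$ and $(w_i)_{i\ne j}$, is within $\eta_j$ of a law that depends on $(z_j,s)$ only through $\lambda_jz_j+s$. Assume that $\lambda_j>0$, $N_j\to\infty$, $\eta_j\to0$ and $N_j\lambda_j/G_j\to0$.*

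*If $\limsup_nE_{w,0}\varphi_n\le\alpha$ for all $w$, and $0\le s_n\to0$, then for some $w$*
$$\liminf_nE_{w,s_n}\varphi_n\le\alpha+\limsup_j s_{N_j}/\lambda_j .$$

*Proof.* Round $s$ down to a multiple $s'$ of $\lambda_j/G_j$. This changes the law of the data by at most $N_j\lambda_j/G_j$. The laws of $\lambda_jz_j+s'$ and $\lambda_jz_j$ are at distance at most $s/\lambda_j$. Averaging over $w$ gives
$$\int E_{w,s}\varphi_{N_j}\,dw\le\int E_{w,0}\varphi_{N_j}\,dw+s/\lambda_j+2\eta_j+N_j\lambda_j/G_j .$$
Put $s=s_{N_j}$. Apply Fatou's lemma on the left and its reverse form on the right. ∎

**Theorem 4.3.** *Let $x\,r(x)\to\infty$ and $0<\varepsilon_n=o(r(\sqrt n))$. On countably infinite spaces there is a separately $r$-regular functional with the following property.*

*For every test sequence of pointwise level $\alpha$ for $a=0$, and every $0\le s_n=O(\varepsilon_n)$, there is an $L_2$-differentiable curve with $k(P_s,Q_0)=s$ such that*
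$$\liminf_nE_{P_{s_n},Q_0}\varphi_n\le\alpha .$$
*The choice $\varepsilon_n=n^{-1/2}$ is allowed, and then no adaptive test exists.*

*Proof.* Let $k_j$ be a block functional with $t_1=t_2=t=N_j$ and $\pi=2^{-j-1}$. Denote its scale by $M_j$, and put $\lambda_j=2^{-j-3}r(M_j)/r(1)$. Then
$$\sum_j\lambda_j\le\tfrac18,\qquad\lambda_j\ge c\,4^{-j}r(\sqrt{N_j})/r(1).$$
Choose $N_j\to\infty$ so fast that $\varepsilon_{N_j}/\lambda_j\to0$.

Take as sample space the disjoint union of the blocks and two points $0,1$. Define
$$k(P,Q)=P\{1\}-Q\{1\}-\sum_j\lambda_jk_j(P,Q).$$
With one distribution known, estimate each bump by Lemma 3.1. Only finitely many of these estimators are nonzero. By (2), block $j$ contributes at most $C2^{-j}r(m)$ to the remainder and $C2^{-j}$ to the norm of the gradient. So $k$ is separately $r$-regular.

Choose independent uniform words $w_j$, and put $\theta=\sum_j\lambda_jz_j$. For $|s|<\frac18$ let
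$$P_{w,s}=\sum_jv_{w_j}+(\tfrac14+\theta+s)\delta_1+(\tfrac14-\theta-s)\delta_0,\qquad Q_w=\sum_jv_{w_j}+\tfrac14(\delta_0+\delta_1).$$
Then $k(P_{w,s},Q_w)=s$. In particular the gradient at $s=0$ is nonzero, so this is a null point.

A sample of total size $N_j$ reveals at most $N_j$ bits of $w_j$, and these are independent of $z_j$. Lemma 4.2 applies with $\eta_j=0$ and $G_j=2^{N_j}$. ∎

**Remark 4.4.** Theorems 3.4(a), 3.4(b) and 4.3 carry over to Lebesgue densities. Replace the points by disjoint intervals, and let $k$ depend on their masses.

### 4.3 Remainder $1/m$ for Lebesgue densities

Theorem 4.1 used that a sample from a fixed discrete law has $o(n)$ distinct values. For densities its conclusion fails. The construction needs words that can be encoded by a faint perturbation of the uniform law.

Let $\bar v$ be the uniform law on $\{1,\dots,8N\}\times\{-1,1\}$. For $w\in\{-1,1\}^{8N}$, put $e_w(x,y)=yw_x$ and $v_w=(1+\delta e_w)\bar v$. For the bump centred at $\bar v$, the scale is $4\sqrt N$, and $\tau(q)$ is the $\chi^2$ divergence of $q$ from $\bar v$.

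The next lemma combines standard list decoding of random codes with Wyner's soft covering [14].

**Lemma 4.5.** *Let $0<\delta\le\frac1{20}$, $\ell=\lceil4/\delta^2\rceil$ and $\eta>0$. For all large $N$ there is a set of words, divided into $N$ classes of equal size with labels $z\in\{0,1/N,\dots,1-1/N\}$, such that:*

*(i) $\int e_{w'}\,dv_w\le\delta/2$ for $w'\ne w$.*

*(ii) If $\tau(q)\le\frac19$, fewer than $\ell$ words satisfy $\int e_w\,dq\ge\delta/2$.*

*(iii) The class averages of the product measures $v_w^N$ all lie within $\eta$ of one law.*

*Proof.* For each class, choose $L=\lfloor e^{2\delta^2N}/N\rfloor$ independent uniform words. By Hoeffding's inequality, (i) fails with probability at most $e^{(4\delta^2-1)N}$.

If (ii) fails, Cauchy–Schwarz shows that the average of some $\ell$ functions $e_w$ has squared $L_2(\bar v)$ norm at least $2\delta^2$. Let $\Sigma_x$ be the sum of the $x$th signs of these words. Then $\sum_x\Sigma_x^2/(4\ell)\ge4N\ell\delta^2$. Since $E\exp(\Sigma_x^2/(4\ell))\le\sqrt2$, a union bound gives probability at most
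$$e^{2\delta^2N\ell}\,2^{4N}e^{-4N\ell\delta^2}\le2^{4N}e^{-8N}.$$

Finally, $dv_w^N/d\bar v^N$ has squared $L_2(\bar v^N)$ norm $(1+\delta^2)^N$. The expected distance of a class average from its mean is therefore at most $(e^{\delta^2N}/L)^{1/2}$. This is $o(1/N)$, so (iii) also holds with probability tending to one. ∎

**Theorem 4.6.** *Let $P$ and $Q$ range over all Lebesgue densities on $[0,1]$. For every $A>0$ there is a functional, separately regular with $r(m)=1/m$, with the following property.*

*For every test sequence of pointwise level $\alpha$ for $a=0$, and every $\vartheta>0$, there is an $L_2$-differentiable curve with $k(P_s,Q_0)=s$ such that*
$$\sigma^2\le\frac1{4d(1-d)}\ \text{ at }s=0,\qquad\liminf_nE_{P_{\vartheta/\sqrt n},Q_0}\varphi_n\le\alpha+\frac\vartheta A .$$
*Hence no adaptive test exists if $A$ is large enough in terms of $\alpha$ and $d$. Nevertheless $R(n_1,n_2)=O(n^{-1/2})$.*

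*Proof.* **The functional.** Apply Lemma 4.5 with $\delta_j=2^{-j}/10$, $\eta_j=1/j$ and numbers $N_j$ chosen below. Call the resulting spaces $B_j$. By mixed-radix expansion, identify $[0,1]$ with $\{0,1\}\times\prod_jB_j$ under the uniform product measure.

Let $Z$ be the first coordinate, and let $p_j,q_j$ be the marginals on $B_j$. Let $\tau_j(P)$ be the $\chi^2$ divergence of $p_j$ from the uniform law. Put $M_j=4\sqrt{N_j}$ and $\lambda_j=A/\sqrt{N_j}$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. Fix a smooth, compactly supported $\psi$ with $|\psi|\le2$ and $\psi(x)=x$ on $[0,1]$. Define
$$\Gamma_j(P)=\chi(\tau_j(P))\prod_{i<j}\chi(4\tau_i(P)),$$
$$k_j(P,Q)=\Gamma_j(P)\,\Gamma_j(Q)\;\psi\Big(\sum_wz(w)\,\zeta\big(\delta_j^{-1}{\textstyle\int}e_w\,dp_j\big)\,\zeta\big(\delta_j^{-1}{\textstyle\int}e_w\,dq_j\big)\Big),$$
$$k(P,Q)=P(Z=1)-Q(Z=1)-\sum_j\lambda_jk_j(P,Q).$$

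**The sections.** By symmetry it suffices to fix $Q$. Write $k_j(P,Q)=f_j(P)\chi(\tau_j(P))$, where $|f_j|\le2$.

By Lemma 4.5(ii), $f_j$ is a smooth function of at most $\ell_j+\sum_{i<j}|B_i|$ expectations of functions bounded by 1. Its first two derivatives are bounded independently of $Q$ and $N_j$. Let $\hat f_j$ be its plug-in estimator. Taylor's formula gives an influence function $\gamma_j$ and a remainder $\mathcal E_j'$ with
$$\|\gamma_j\|_2\le C_j,\qquad\|\hat f_j-f_j\|_4\le C_j/\sqrt m,\qquad\|\mathcal E'_j\|_2\le C_j/m .$$
Here $C_j$ depends only on $j$ and $N_1,\dots,N_{j-1}$.

Let $S_j$, $g_j$ and $\mathcal E_j$ be the estimator, influence function and remainder that Lemma 3.1 gives for $\chi(\tau_j)$. If $\tau_j\le\frac1{36}$, then $g_j=0$ and $\chi(\tau_j)=1$. In that case, for $m>M_j$, the event $S_j\ne1$ requires $\hat\tau_j-\tau_j>\frac1{45}$. For fixed $N_j$, its probability is exponentially small in $m$, uniformly in $P$, by Hoeffding's inequality.

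We can therefore choose the $N_j$ successively, so large that Lemma 4.5 applies and
$$M_j\ge\max(4^jC_j^2,\,4M_{j-1}),\qquad\lambda_j\le2^{-j-3},$$
$$\|\mathcal E_j\|_2\le1/m\quad\text{whenever }\tau_j\le\tfrac1{36}\text{ and }m>M_{j+1}.\tag{3}$$

Estimate $k_j$ by $\hat f_jS_j$, with influence function $\chi(\tau_j)\gamma_j+f_jg_j$. This function has norm at most $C\sqrt{M_j}$, which is summable against $\lambda_j=4A/M_j$. The remainder is
$$\chi(\tau_j)\,\mathcal E_j'+(\hat f_j-f_j)\big(S_j-\chi(\tau_j)\big)+f_j\mathcal E_j .$$
After multiplication by $\lambda_j$, the first two terms have norm at most $CA2^{-j}/m$. The third has norm at most $CA\min\{(mM_j)^{-1/2},1/m\}$. We sum the third terms in groups.

- The levels with $M_j\ge m$ form a geometric series of size $O(A/m)$.
- The highest level with $M_j<m$ contributes $O(A/m)$.
- The lower levels with $\tau_j\le\frac1{36}$ contribute at most $2\sum_j\lambda_j/m$, by (3).
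- Among the levels with $\tau_j>\frac1{36}$, only the first can have $f_j\ne0$, because its factor $\chi(4\tau_j)$ switches off all later levels. It contributes $O(A/m)$.

So $k$ is separately regular with $r(m)=1/m$. Theorem 2.3(b) gives $R(n_1,n_2)=O(n^{-1/2})$.

**The power bound.** Choose independent uniform words $w_j$, and put $\theta=\sum_j\lambda_jz_j$. For $|s|<\frac18$ let
$$P_{w,s}=\mathrm{Ber}(\tfrac12+\theta+s)\otimes\bigotimes_jv_{w_j},\qquad Q_w=\mathrm{Ber}(\tfrac12)\otimes\bigotimes_jv_{w_j}.$$
These measures have bounded densities because $\sum_j\delta_j<\infty$.

At these points $\tau_j=\delta_j^2$, so $\Gamma_j=1$. Lemma 4.5(i) gives $k_j=z_j$, and hence $k=s$. All derivatives of $\chi$ and $\zeta$ that occur vanish there. The gradient is therefore that of $P(Z=1)-Q(Z=1)$, which gives the bound on $\sigma^2$.

At total sample size $N_j$, Lemma 4.5(iii) lets us replace the $B_j$-coordinates of the pooled sample by a draw from a fixed law, at cost $\eta_j$. The law of the data then depends on $(z_j,s)$ only through $\lambda_jz_j+s$. Apply Lemma 4.2 with $G_j=N_j$ and $s_n=\vartheta/\sqrt n$. ∎

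## 5. Applications and examples

**Application 5.1 (size of a reference sample).** Suppose both one-sample risks are $O(m^{-1/2})$. The local variance formula suggests that $Q$ may be treated as known once $n_2/n_1\to\infty$. Theorem 2.3 gives
$$R(n_1,n_2)=R(n_1,\infty)+o(n_1^{-1/2})\qquad\text{if }n_2/n_1^2\to\infty .$$
The exponent 2 cannot be lowered. For the functional of Theorem 3.4(a) with $\rho_i(x)=x^{-1/2}$, we have $\sqrt{n_1}\,R(n_1,n_2)\to\infty$ whenever $n_2=o(n_1^2)$.

**Example 5.2 (functionals affine in one argument).** Let $k(P,Q)=\int f_Q\,dP$ with $|f_Q|\le K$. This covers the Wilcoxon functional, von Mises functionals with bounded kernel, and the invariant functionals $\int h(F_Q)\,dP$ of [9, Chapter 2] with bounded $h$. The remainder in $P$ is zero, so Theorem 2.3(b) gives
$$R(n_1,n_2)\le Kn_1^{-1/2}+R(\infty,n_2).$$
Thus the square-root term does not arise for these classical examples.

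**Example 5.3 (restricted models).** Theorem 2.3 needs the sections to be estimable over the whole model. Restrict both densities on $[0,1]$ to be at most 2, and let $k=\int pq$. Both one-sample risks are at most $m^{-1/2}$.

Now divide $[0,1]$ into $J$ equal intervals, and let $p=q$ equal 2 on a randomly chosen half of each. Then $k=2$. As $J\to\infty$, the law of the data tends in total variation to that of a uniform sample, for which $k=1$. The two-sample risk is therefore at least $\frac12$ for all sample sizes. This is the familiar obstruction for quadratic functionals, cf. [11].

**Remark 5.4.** The extremal functionals of Chapters 3 and 4 depend on the labelling of the sample space. We have not determined the worst case within the smaller class of functionals that are invariant under strictly increasing transformations.
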